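# Estimation of Structured Linear Space-Invariant Dynamics With the Optimal Constant

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study maximum likelihood estimation of the kernel of a periodic linear space-invariant system with $N$ spatial points, driven by white Gaussian noise and observed for $M$ timesteps. The kernel lies in an arbitrary known subspace. For every non-explosive system, unit roots included, the mean squared error per parameter is at most $1/(N(M-C))$ whenever $M>C$, where $C$ is an absolute constant. For kernels supported on $p$ known offsets, it is at most $1/(NM-Cp)$ whenever $NM\ge Cp\log(3NM)$. The second bound needs no stability assumption and allows a single timestep. A minimax lower bound shows that the leading constant is optimal for every subspace. The proof reduces the coupled problem to an inequality for stopped Brownian motion.**

***Index Terms*—Space-invariant systems, system identification, minimax risk, unit roots, optimal stopping.**

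## I. Introduction

A spatiotemporal system may have a very large state and yet be observed only a few times. Identification is then possible because one rule, often a local one, acts at every point. Naumer and Kamalabadi [1] quantified this for linear space-invariant (LSI) systems. Their Theorem 5.1 bounds the mean squared error (MSE) per parameter of the maximum likelihood (ML) estimator by $N^{-1}M^{-1}+O(N^{-1}M^{-2})$. It assumes strict stability, and its remainder comes from a Taylor expansion at a fixed system. It also treats all $N$ kernel entries as unknown, so the total error stays of order $1/M$ however large the grid is.

Discretized physical laws have few nonzero coefficients, and their conservation laws put eigenvalues on the unit circle. Using such structure couples the spatial frequencies. Each frequency then enters the estimator with a random weight that is correlated with its own error, so scalar autoregressive theory no longer suffices.

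General finite-sample theory gives partial answers. Building on the small-ball method of [2], Zheng and Cheng [3] treat transition matrices in a subspace of dimension $s$, with spectral radius up to $1+O(1/M)$. Their high-probability bounds hold up to constant or logarithmic factors and need $M$ at least of order $s$. For a strictly stable matrix $\mathbf F$ in such a subspace, Tyagi and Efimov [4, Cor. 1] obtain squared Frobenius error of order $J^2s/M$ when $M\gtrsim J^4s$, where $J=\sum_i\|\mathbf F^i\|$. Zhou and Tu [5] match the asymptotic Frobenius risk of unconstrained stable systems up to a constant factor. These works allow more general matrices and noise than we do, but they do not give the sharp constant.

In this work, we show that the leading term $1/(NM)$ holds under every linear constraint on the kernel. Let $p\le N$ be the coherence of the constraint, defined below; for a stencil, it is the number of offsets. With an absolute constant $C$, Theorem 5.1 gives

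$$\mathrm{MSE}\le\begin{cases}\dfrac1{N(M-C)}&\text{if the spectral radius is at most }1\text{ and }M>C,\\[2mm]\dfrac1{NM-Cp}&\text{for any spectral radius, if }NM\ge Cp\log(3NM).\end{cases}$$

The unconstrained case of the first line contains the theorem of [1], now with a uniform remainder. For a system started from white noise, Lemma 3.1 shows that no estimator has worst-case MSE below $1/(NM+C\sqrt{NMp})$.

We first describe the model and prove the lower bound. We then decompose the ML estimator, bound its error, and close with examples.

## II. System Model

Space is a periodic grid of any dimension with $N$ points. We observe $\mathbf x_0,\dots,\mathbf x_M\in\mathbb R^N$, where

$$\mathbf x_{i+1}=\mathbf f*\mathbf x_i+\mathbf u_i,\qquad \mathbf x_0=\mathbf m+\mathbf u_{-1}.\tag{1}$$

The $\mathbf u_i$ are i.i.d. $\mathcal N(0,\sigma^2\mathbf I)$ with $\sigma>0$, and $\mathbf m$ is arbitrary and independent of $(\mathbf u_i)_{i\ge-1}$. This covers both starts used in [1]: from rest ($\mathbf m=0$) and in steady state ($\mathbf m=\mathbf f*\mathbf x_{-1}$). By scaling and conditioning, we take $\sigma=1$ and $\mathbf m$ deterministic. The estimator uses neither quantity.

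The kernel $\mathbf f$ lies in a known subspace $\mathcal V\subseteq\mathbb R^N$ of dimension $s\ge1$. Write $F(k)$ and $V(k)$ for the unnormalized Fourier transforms of kernels $\mathbf f$ and $\mathbf v$, and define

$$\mathrm{MSE}=\frac1s\,\mathbb E|\hat{\mathbf f}-\mathbf f|^2,\qquad p=\max_k\ \max_{\mathbf v\in\mathcal V,\ |\mathbf v|=1}|V(k)|^2 .$$

Always $1\le p\le N$. If $\mathcal V$ consists of all kernels supported on $s$ given offsets, then $p=s$.

A *mode* is a set of frequencies $b=\{k,-k\}$, of size $d_b\in\{1,2\}$. Fix a representative $k$, and let $X_i,U_i,m_b$ be the unitary Fourier coefficients of $\mathbf x_i,\mathbf u_i,\mathbf m$ at $k$. With $\phi_b=F(k)$,

$$X_{i+1}=\phi_bX_i+U_i,\qquad X_0=m_b+U_{-1}.$$

The $U_i$ are standard real Gaussians if $d_b=1$ and standard circular complex Gaussians if $d_b=2$. Distinct modes are independent. Identifying $\mathbb C$ with $\mathbb R^2$, set

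$$Y_b=\sum_{i=0}^{M-1}|X_i|^2,\qquad \mathbf Z_b=\sqrt{d_b}\sum_{i=0}^{M-1}U_iX_i^*\in\mathbb R^{d_b},\qquad \ell_b=\sum_{j=0}^{M-1}|\phi_b|^j,$$

$$\mu_b=\mathbb EY_b=\sum_{j=0}^{M-1}(|m_b|^2+M-j)|\phi_b|^{2j}\ \ge M.\tag{2}$$

Choose linear coordinates $\theta\in\mathbb R^s$ for $\mathbf v\in\mathcal V$ with $|\theta|^2=N|\mathbf v|^2$, and define $\mathbf P_b\theta=\sqrt{d_b}\,V(k)$. By Parseval's theorem and the definition of $p$,

$$\sum_b\mathbf P_b^\top\mathbf P_b=\mathbf I_s,\qquad\|\mathbf P_b\|^2\le\kappa:=2p/N.\tag{3}$$

The log likelihood ratio of $\mathbf f+\mathbf v$ against $\mathbf f$ is

$$\sum_b\Big(\langle\mathbf Z_b,\mathbf P_b\theta\rangle-\tfrac12Y_b|\mathbf P_b\theta|^2\Big).\tag{4}$$

Throughout, $C$ and the constants implied by $\lesssim$ are absolute and may change between occurrences. The $L^q$ norm of a random variable is $\|\cdot\|_q$.

## III. Bayesian Cramér-Rao Bound

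By (4), the Fisher information is $\mathbf J=\sum_b\mu_b\mathbf P_b^\top\mathbf P_b$. To cover biased estimators we use the van Trees inequality [6], which was applied to unstructured linear systems in [7]. For a compactly supported $C^2$ prior density $\pi$, it states that every estimator has Bayes risk

$$\mathbb E|\hat\theta-\theta|^2\ge\frac{s^2}{\mathbb E_\pi\operatorname{tr}\mathbf J+I(\pi)},\qquad I(\pi)=\int\frac{|\nabla\pi|^2}{\pi}.$$

**Lemma 3.1:** Let $\mathbf m=0$. For all $N$, $M$, $\mathcal V$ and every estimator,

$$\sup_{\mathbf f\in\mathcal V,\ \max_k|F(k)|\le1/2}\mathrm{MSE}\ \ge\ \frac1{NM+C\sqrt{NMp}}.$$

*Proof:* Let $\theta$ be the coordinates of $\mathbf f$. Put $a=\sqrt{M\kappa}$, $\omega(z)=(1-16|z|^4)_+^3$, and

$$\pi(\theta)\propto e^{-a|\theta|^2/2}\prod_b\omega(\mathbf P_b\theta).$$

On the support of $\pi$, every $|F(k)|\le1/2$.

Fix $b$ with $\mathbf P_b\neq0$, and let $z=\mathbf P_b\theta$ and $t=|z|$. On the range of $\mathbf P_b$, the density of $z$ is the product of the $\mathcal N(0,\mathbf P_b\mathbf P_b^\top/a)$ density, $\omega(z)$, and an even function. This last function is log-concave, because marginals of log-concave functions are log-concave [8]. It is therefore nonincreasing along rays.

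Given the direction of $z$, the density of $t$ is thus $te^{-at^2/(2\kappa)}(1-16t^4)_+^3$ times a nonincreasing function. Removing that function and renormalizing can only raise the mean of an increasing function of $t$. Hence

$$\mathbb E_\pi\frac{t^2}{(1-16t^4)^2}\le\frac{\int_0^{1/2}t^3e^{-at^2/(2\kappa)}\,dt}{\int_0^{1/2}te^{-at^2/(2\kappa)}(1-16t^4)^3\,dt}\lesssim\frac{\min(1,\kappa/a)^2}{\min(1,\kappa/a)}\le\frac\kappa a.$$

The Hessian of $-\log\omega$ has norm $\lesssim t^2/(1-16t^4)^2$. Since $\int\Delta\pi=0$, (3) gives

$$I(\pi)=\mathbb E_\pi\Delta(-\log\pi)\le s(a+C\kappa/a).$$

Also $\mu_b\le M(1+2t^2)$, so $\mathbb E_\pi\operatorname{tr}\mathbf J\le sM(1+C\kappa/a)$. The Bayes risk is therefore at least $s/(M+C\sqrt{M\kappa})$. Dividing by $Ns$ proves the claim. ∎

## IV. Constrained LSI ML Estimator

The ML estimator given $\mathbf x_0$ is

$$\hat{\mathbf f}=\arg\min_{\mathbf v\in\mathcal V}\sum_{i=0}^{M-1}|\mathbf x_{i+1}-\mathbf v*\mathbf x_i|^2.$$

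For $\mathcal V=\mathbb R^N$, it is the spectral ratio of [1]. By (4), the coordinates of $\hat{\mathbf f}-\mathbf f$ are

$$\delta=\mathbf G^{-1}\sum_b\mathbf P_b^\top\mathbf Z_b,\qquad\mathbf G=\sum_bY_b\mathbf P_b^\top\mathbf P_b,\tag{5}$$

and $\mathrm{MSE}=\mathbb E|\delta|^2/(Ns)$. The matrix $\mathbf G$ is almost surely invertible.

We isolate one mode at a time. This leave-one-out algebra is classical in regression; see [9] for its use with independent designs. Write $\mathbf G_{-b}=\mathbf G-Y_b\mathbf P_b^\top\mathbf P_b$.

**Lemma 4.1:** For each mode $b$, there are an orthonormal basis $\{\mathbf e_j\}$ of the range of $\mathbf P_b$ and real numbers $c_j$ and $\rho_j\ge\lambda_{\min}(\mathbf G_{-b})/\kappa$, all depending only on the other modes, such that $c_j=0$ if $\rho_j=0$, and

$$\varepsilon_j:=\langle\mathbf e_j,\mathbf P_b\delta\rangle=\frac{c_j+Z_j}{\rho_j+Y_j},\qquad Z_j=\langle\mathbf e_j,\mathbf Z_b\rangle,\quad Y_j=Y_b.$$

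Let $h_j=Y_j/(\rho_j+Y_j)$. Summing over all modes and basis vectors,

$$\sum_j\varepsilon_j^2=|\delta|^2,\qquad\sum_j(Z_j\varepsilon_j-Y_j\varepsilon_j^2)=0,\qquad\sum_jh_j=s,\tag{6}$$

$$\delta^\top\mathbf G\delta=\sum_jY_j\varepsilon_j^2\le\sum_j\frac{Z_j^2}{Y_j}\le\sum_{i=0}^{M-1}|\mathbf u_i|^2.\tag{7}$$

*Proof:* Minimize $\sum_{b'\ne b}(Y_{b'}|\mathbf P_{b'}\theta|^2-2\langle\mathbf Z_{b'},\mathbf P_{b'}\theta\rangle)$ subject to $\mathbf P_b\theta=z$. The result has the form $z^\top\mathbf Az-2\langle\mathbf c,z\rangle+\text{const}$, where

$$z^\top\mathbf Az=\min\{\theta^\top\mathbf G_{-b}\theta:\mathbf P_b\theta=z\}\ge\lambda_{\min}(\mathbf G_{-b})|z|^2/\kappa.$$

It is bounded below, so $\mathbf c\perp\ker\mathbf A$. Let $(\rho_j,\mathbf e_j)$ be the eigenpairs of $\mathbf A$, and let $c_j=\langle\mathbf e_j,\mathbf c\rangle$. Adding $Y_b|z|^2-2\langle\mathbf Z_b,z\rangle$ and minimizing over $z$ gives the formula for $\varepsilon_j$.

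This formula is an algebraic identity in $\mathbf Z_b$. Comparing its coefficients with (5) gives $\operatorname{tr}(\mathbf P_b\mathbf G^{-1}\mathbf P_b^\top)=\sum_j(\rho_j+Y_b)^{-1}$, where the sum is within mode $b$. Multiplying by $Y_b$ and summing over $b$ yields $\sum_jh_j=s$. The other identities in (6) follow from (3) and (5). Both inequalities in (7) follow from Cauchy–Schwarz, the first by way of (6). ∎

## V. Properties

Because of (6), it suffices to prove scalar inequalities that hold for every value of $(\rho_j,c_j)$. We never need the distribution of $c_j$, which carries the accumulated bias of the other modes.

Fix a mode and a unit vector $\mathbf e\in\mathbb R^{d_b}$. Drop the index $b$, and put $Z=\langle\mathbf e,\mathbf Z_b\rangle$. For deterministic $\rho>0$ and $c\in\mathbb R$, define

$$w=\frac1{\rho+Y},\qquad\varepsilon=(c+Z)w,\qquad h=Yw,\qquad Q=\mathbb E[Z\varepsilon-Y\varepsilon^2-h].$$

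Also write $S=\rho+\mu$, $R=\rho+M$ and $\nu^2=\operatorname{var}Y$. The key fact is that $Q$ is negative for any stopped Brownian motion.

**Lemma 5.1:** Let $B$ be a Brownian motion in some filtration, let $Y$ be a finite stopping time with $\mathbb P(Y\ge y_0)\ge1/2$ for some $y_0>0$, and let $Z=B(Y)$. Then, for all $\rho>0$ and $c\in\mathbb R$,

$$-Q\gtrsim\min(1,y_0/\rho)^2.$$

*Proof:* By symmetry, assume $c\ge0$. Put $\varepsilon_y=(c+B(y))/(\rho+y)$ and $g(x)=\rho x^2-cx$. Then $Z\varepsilon-Y\varepsilon^2=g(\varepsilon_Y)$, and $g$ vanishes at $0$ and at $\varepsilon_0=c/\rho$. Let $\overline\varepsilon_y\ge0$ and $\underline\varepsilon_y\le0$ be the supremum and infimum of the process on $[y,\infty)$.

Brownian motion meets the line $\alpha+\beta y$, with $\alpha,\beta\ge0$, with probability $e^{-2\alpha\beta}$ [10]. By the strong Markov property, for any finite stopping time $T$,

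$$\mathbb P(\overline\varepsilon_T\ge x\mid\mathcal F_T)=e^{-2(\rho+T)x(x-\varepsilon_T)},\qquad x\ge\max(0,\varepsilon_T).\tag{8}$$

The same expression gives $\mathbb P(\underline\varepsilon_T\le x\mid\mathcal F_T)$ for $x\le\min(0,\varepsilon_T)$. Conditionally on $\mathcal F_T$, both $\overline\varepsilon_T(\overline\varepsilon_T-\varepsilon_T)$ and $\underline\varepsilon_T(\underline\varepsilon_T-\varepsilon_T)$ are therefore exponential with mean $1/(2(\rho+T))$, and $\varepsilon_T-\underline\varepsilon_T$ has the law of $\overline\varepsilon_T$. It follows that

$$\mathbb E[g(\overline\varepsilon_T)+g(\underline\varepsilon_T)\mid\mathcal F_T]=g(\varepsilon_T)+\frac\rho{\rho+T}.$$

Subtracting the expectation for $T=Y$ from that for $T=0$ gives

$$-Q=\mathbb E[g(\overline\varepsilon_0)-g(\overline\varepsilon_Y)]+\mathbb E[g(\underline\varepsilon_0)-g(\underline\varepsilon_Y)].\tag{9}$$

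The function $g$ is decreasing on $(-\infty,0]$, nonpositive on $[0,\varepsilon_0]$, and increasing on $[\varepsilon_0,\infty)$. Since $\overline\varepsilon_0\ge\varepsilon_0$, both differences in (9) are pointwise nonnegative.

To bound the first from below, let $y_1=\min(y_0,\rho,\varepsilon_0^{-2})$, $a=\varepsilon_0\sqrt{y_1}$ and $a'=y_1/\rho$. Then $a,a'\in[0,1]$ and $a+a'\ge\min(1,y_0/\rho)$. With the Brownian motion $W(t)=B(y_1t)/\sqrt{y_1}$,

$$\varepsilon_{y_1t}-\varepsilon_0=\frac{\sqrt{y_1}}\rho\,r(t),\qquad r(t)=\frac{W(t)-at}{1+a't}.$$

Almost surely, both $W(t)/t$ and $(W(1-t)-W(1))/t$ have limit superior $+\infty$ as $t\downarrow0$. Hence $\max_{[0,1]}r>\max(r(0),r(1))$ simultaneously for all $(a,a')\in[0,1]^2$. By continuity, the minimum $\Xi$ of this gap over $[0,1]^2$ is almost surely positive. Its law involves no parameters, so $\mathbb P(\Xi\ge\xi)\ge3/4$ for an absolute $\xi\in(0,1)$.

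Put $v=\max(\varepsilon_0,\varepsilon_{y_1})$, $\gamma=\xi\sqrt{y_1}/\rho$, and

$$\Theta=\rho\gamma(\varepsilon_0+\gamma/2)=a\xi+a'\xi^2/2\gtrsim\min(1,y_0/\rho).$$

The event $\{Y\ge y_1,\ \Xi\ge\xi\}$ lies in $\mathcal F_{y_1}$, has probability at least $1/4$, and implies $\overline\varepsilon_0\ge v+\gamma$. By (8), given $\mathcal F_{y_1}$, we have $\overline\varepsilon_{y_1}\le v+\gamma/2$ with probability at least $1-e^{-\Theta}$. When both events occur,

$$g(\overline\varepsilon_0)-g(\overline\varepsilon_Y)\ge g(v+\gamma)-g(v+\gamma/2)\ge\Theta/2.$$

Thus $-Q\ge\Theta(1-e^{-\Theta})/8$, which proves the claim. ∎

We next collect the facts needed about a single mode.

**Lemma 5.2:**

1. $(Z,Y)$ has the law of $(B(Y),Y)$ for a stopping time $Y$. Moreover, $\mathbb EZ=0$, $\mathbb EZ^2=\mu$, $\|Z\|_8\lesssim\sqrt\mu$, $\|Y-\mu\|_8\lesssim\nu$, and $\nu^2\le\min(2\mu^2,4\ell^2\mu)$.
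2. $\mathbb P(Y\ge\mu/12)\ge1/2$ and $\mathbb E[Z^2/Y]\lesssim1$.
3. $\mathbb E[Yw^2]\gtrsim\min(\mu,\rho)\,\mathbb Ew^2$.
4. $(\mathbb E[ZY])^2\le4\ell^4\mu(\mu-M)$ and $\mathbb E[(Z^2-Y)Y]\ge0$.
5. If $|\phi|\le1$, then $\ell\le4\mu/M$. If also $R\ge40$, then $\|w\|_8\lesssim1/S$.
6. If $|\phi|\ge1$ and $K\ge1$, then $\mathbb P(Y<KM)\le2e^{-M/(60K)}$.

*Proof:* 1) We use the usual time-change construction, with $X_0$ independent of $B$. Set $T_0=0$, $T_{i+1}=T_i+|X_i|^2$ and $\xi_i=(B(T_{i+1})-B(T_i))/|X_i|$. For a real mode, take $U_i=\mathbf e\,\xi_iX_i/|X_i|$. For a complex mode, replace $\xi_i$ in this formula by $(\xi_i+\sqrt{-1}\,\xi_i')/\sqrt2$. Here the $\xi_i'$ are further independent standard normals, included with $X_0$ in $\mathcal F_0$. By the strong Markov property, the $U_i$ have the required law. By construction, $Y=T_M$ and $Z=B(T_M)$.

The $L^8$ bounds hold because $L^8$ and $L^2$ norms are uniformly equivalent for polynomials of degree at most two in Gaussian variables [11].

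Diagonalizing the covariance of the states gives $Y=\sum_j(a_j+\sqrt{q_j}\,\zeta_j)^2$ with i.i.d. standard normals $\zeta_j$. The map from noise to states has norm at most $\ell$, so $q_j\le\ell^2$. Also $\sum q_j=\tau_M$ and $\sum a_j^2=\mu-\tau_M$, where $\tau_n=\sum_{j<n}(n-j)|\phi|^{2j}$. The variance bounds follow from $\nu^2=\sum_j(2q_j^2+4a_j^2q_j)$.

2\) For $t\ge0$,

$$L(t):=\mathbb Ee^{-tY}=\prod_j(1+2tq_j)^{-1/2}\exp\Big(-\sum_j\frac{ta_j^2}{1+2tq_j}\Big).$$

Given the past, any $n$ consecutive states are Gaussian with covariance trace $\tau_n$. By the same formula, their energy has conditional Laplace transform at most $(1+2t\tau_n)^{-1/2}$. The product in $L$ is the transform of $Y$ when $m=0$, so splitting time into blocks gives

$$L(t)\le(1+2t\tau_n)^{-\lfloor M/n\rfloor/2}\exp\Big(-\frac{t(\mu-\tau_M)}{1+2t\tau_M}\Big),\qquad n\ge1.\tag{10}$$

Taking $n=M$ and using $e^{-x}\le(1+2x)^{-1/2}$ gives $L(t)\le(1+2t\mu)^{-1/2}$. Markov's inequality with $t=1/(2\eta\mu)$ then yields $\mathbb P(Y\le\eta\mu)\le\sqrt{e\eta}$, which gives the first claim.

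For the second, the event $Y>\mu$ contributes at most $1$. On the event $2^{-j-1}\mu<Y\le2^{-j}\mu$, bound $Z^2$ by $\sup_{y\le2^{-j}\mu}B(y)^2$. By Cauchy–Schwarz, this event contributes $\lesssim2^{-j/4}$. Sum over $j\ge0$.

3\) We have

$$-\frac{L'(t)}{L(t)}=\sum_j\Big(\frac{q_j}{1+2tq_j}+\frac{a_j^2}{(1+2tq_j)^2}\Big).$$

For $t\le2/\rho$, this is at least $\rho/5$ if some $q_j>\rho$, and at least $\mu/25$ otherwise. Now

$$\mathbb Ew^2=\int_0^\infty te^{-\rho t}L(t)\,dt,\qquad\mathbb E[Yw^2]=-\int_0^\infty te^{-\rho t}L'(t)\,dt.$$

Since $L$ decreases, $[0,2/\rho]$ carries at least the fraction $1-3e^{-2}$ of the first integral. The claim follows.

4\) Replacing $\phi$ by $\phi+t\mathbf e/\sqrt d$ multiplies the density of the mode by $e^{tZ-t^2Y/2}$. The two expectations are thus the first and second derivatives of (2) at $t=0$. The second is nonnegative because (2) is convex in $\phi$. With $\beta_j=|m|^2+M-j\le\mu$ and sums over $1\le j<M$, Cauchy–Schwarz gives

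$$(\mathbb E[ZY])^2\le4\Big(\sum j\beta_j|\phi|^{2j-1}\Big)^2\le4(\mu-M)\,\mu\sum j^2|\phi|^{2j-2}.$$

The last sum is at most $(\sum j|\phi|^{j-1})^2\le\ell^4$.

5\) Chebyshev's sum inequality gives $\tau_M\ge\frac M2\sum_{j<M}|\phi|^{2j}\ge M\ell/4$.

The ratio $2\tau_n/(n(n+1))$ is the average, with weights $i=1,\dots,n$, of the nonincreasing sequence $i^{-1}\sum_{j<i}|\phi|^{2j}$. Hence $\tau_n\ge(n/M)^2\tau_M$ for $n\le M$. If $M\ge20$, use (10) with $n=\lfloor M/20\rfloor$. If $M<20$, then $\rho>20$ and $\tau_M\le10\rho$, so $e^{-\rho t/2}\lesssim(1+2t\tau_M)^{-10}$. In both cases,

$$e^{-\rho t}L(t)\lesssim\Big[(1+\rho t)(1+2t\tau_M)\Big(1+\frac{t(\mu-\tau_M)}{1+2t\tau_M}\Big)\Big]^{-10}\le(1+tS)^{-10}.$$

Integrating against $t^7/7!$ gives $\mathbb Ew^8\lesssim S^{-8}$.

6\) Here $\tau_n\ge n^2/2$. Take $n=\lceil4K\rceil$ and $t=n^{-2}$ in (10). Then

$$\mathbb P(Y<KM)\le\sqrt2\exp\Big(\frac{KM}{n^2}-\frac{M\log2}{2n}\Big)\le2e^{-M/(60K)}.\qquad∎$$

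We can now show that $-Q$ controls the squared error up to a constant factor.

**Lemma 5.3:** There is an absolute $K\ge1$ such that, for every mode and all $\rho>0$ and $c\in\mathbb R$,

$$\mathbb E[Y\varepsilon^2]\le-KQ,\qquad\min(\mu,\rho)\,\mathbb E\varepsilon^2\le-KQ.$$

If $|\phi|\le1$ and $R\ge40$, then also $\mu\,\mathbb E\varepsilon^2\le-KQ$.

*Proof:* Lemmas 5.1 and 5.2 give $-Q\gtrsim\mu^2/S^2$ for every $c$. As a function of $c$,

$$Q=-\alpha c^2+\beta c+Q|_{c=0},\qquad\alpha=\mathbb E[Yw^2],\quad\beta=\mathbb E[Z(\rho-Y)w^2].$$

Since $|\rho-Y|w\le1$, Cauchy–Schwarz gives $\beta^2\le\alpha\,\mathbb E[Z^2/Y]\lesssim\alpha$. Since $\mathbb EZ=0$ and $|(\rho-Y)w^2-1/\rho|\le3Yw/\rho$, also $\beta^2\le9\alpha\,\mathbb E[Z^2Y]/\rho^2\lesssim\alpha\mu^2/\rho^2$. Thus $\beta^2\lesssim\alpha\mu^2/S^2$, and $Q\le-\alpha c^2/2+C\mu^2/S^2$. A convex combination of our two bounds on $Q$ yields

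$$-Q\gtrsim\alpha c^2+\mu^2/S^2.\tag{11}$$

Now use $\varepsilon^2\le2(c^2+Z^2)w^2$ together with (11). The first claim follows from

$$\mathbb E[Z^2Yw^2]\le\min\big(\mathbb E[Z^2/Y],\ \mathbb E[Z^2Y]/\rho^2\big)\lesssim\mu^2/S^2.$$

For the second, $Q|_{c=0}\le0$ says that $\rho\,\mathbb E[Z^2w^2]\le\mathbb Eh$, and Jensen's inequality gives $\mathbb Eh\le\mu/S$. Hence $\min(\mu,\rho)\mathbb E[Z^2w^2]\le2\mu^2/S^2$. Lemma 5.2(3) handles the $c^2$ term.

For the third, Lemma 5.2(5) gives $\mathbb E\varepsilon^2\lesssim(c^2+\mu)/S^2$. Also $\alpha\gtrsim\mu/S^2$, because $\mathbb P(\mu/12\le Y\le4\mu)\ge1/4$. ∎

Weakly excited modes cannot absorb the factor $K$. For them $Y$ is concentrated, and we use a Taylor expansion with a controlled remainder.

**Lemma 5.4:** If $\|w\|_8\lesssim1/S$ and $0\le\lambda\le\mu$, then $\lambda\mathbb E\varepsilon^2+Q=A_2c^2+A_1c+A_0$, where

$$A_2\le-\frac{\mu-\lambda}{S^2}+\frac{C\nu^2}{S^3},\qquad|A_1|\lesssim\frac{|\mathbb E[ZY]|}{S^2}+\frac{\sqrt\mu\,\nu^2}{S^3},\qquad A_0\le\frac{-\mu(\mu-\lambda)+C\nu^2}{S^2}.$$

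*Proof:* Let $\Lambda=\rho+\lambda\le S$ and $\psi(y)=\Lambda(\rho+y)^{-2}-(\rho+y)^{-1}$, so that $\psi(\mu)=-(\mu-\lambda)/S^2$. Direct expansion gives

$$A_2=\mathbb E\psi(Y),\qquad A_1=\mathbb E[Z(2\Lambda w^2-w)],\qquad A_0=\mathbb E[Y\psi(Y)]+\mathbb E[(Z^2-Y)\Lambda w^2].$$

Expand each function of $Y$ to first order at $\mu$, and let $\bar w=\max(w,1/S)$. The remainders are $\lesssim S\bar w^4(Y-\mu)^2$ for $\psi(Y)$, $2\Lambda w^2-w$ and $\Lambda w^2$. For $Y\psi(Y)$, the remainder is $\lesssim S\bar w^3(Y-\mu)^2$. By Hölder's inequality and Lemma 5.2(1), the remainders contribute at most constant multiples of

$$\nu^2/S^3,\qquad\sqrt\mu\,\nu^2/S^3,\qquad\nu^2/S^2,\qquad\mu\nu^2/S^3$$

to the four expectations, in the order displayed.

The variables $Y-\mu$, $Z$ and $Z^2-Y$ are centered, so only two linear terms survive. The one in $A_1$ has size $\lesssim|\mathbb E[ZY]|/S^2$. The one in $A_0$ is $-2\Lambda S^{-3}\mathbb E[(Z^2-Y)Y]$, which is nonpositive by Lemma 5.2(4). ∎

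**Lemma 5.5:** There is an absolute $C_1$ with the following property. If $R\ge C_1$, and either $|\phi|\le1$ or $\rho\ge KM$, then

$$M\Big(1-\frac{C_1}R\Big)\mathbb E\varepsilon^2+Q\le\frac{C_1}R\,\mathbb Eh.\tag{12}$$

Moreover, if $|\phi|\le1$ and $M\ge40$, then

$$\frac{\mu\,\mathbb E\varepsilon^2}{1+C\sqrt{\ell/M}}+Q\le0.\tag{13}$$

*Proof:* Take $C_1\ge\max(40,4K)$. No implied constant below depends on $C_1$. If $\mu\ge KM$, Lemma 5.3 gives $M\mathbb E\varepsilon^2+Q\le0$, and (12) follows.

Suppose instead that $\mu<KM$, so that $R\le S\le KR$. We claim that $\ell\lesssim1$ and $\|w\|_8\lesssim1/S$. For $|\phi|\le1$, this is Lemma 5.2(5). For $|\phi|>1$, we have $M^2/2\le\mu<KM$. Hence $M<2K$, $\ell\le\mu\le2K^2$ and $w\le1/\rho\le2/R$. In both cases $\nu^2\lesssim M$.

Apply Lemma 5.4 with $\lambda=M(1-C_1/R)$, and put $D=\mu-\lambda=\mu-M+C_1M/R$. For large enough $C_1$, using Lemma 5.2(4),

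$$A_2\le-\frac D{2S^2},\qquad A_1^2\lesssim\frac{M(\mu-M)+M^3/R^2}{S^4}\le\frac{MD}{S^4},\qquad A_0\le\frac{CM}{S^2}.$$

Maximizing over $c$ gives $\lambda\mathbb E\varepsilon^2+Q\le CM/R^2$. By Lemma 5.2(2), $\mathbb Eh\ge M/(24R)$. This proves (12) for large enough $C_1$.

For (13), insert $|\mathbb E[ZY]|\le\sqrt\mu\,\nu$ and $\nu\le\sqrt2\mu$ into Lemma 5.4 to obtain

$$\lambda\mathbb E\varepsilon^2+Q\le(c^2+\mu)(\lambda-\mu+C\nu)/S^2.$$

Together with Lemma 5.3, this gives $\lambda\mathbb E\varepsilon^2+Q\le0$ for

$$\lambda=\max(\mu-C\nu,\ \mu/K)\ge\frac\mu{1+2CK\nu/\mu}.$$

Finally, $\nu/\mu\le2\ell/\sqrt\mu\le4\sqrt{\ell/M}$. ∎

Lemmas 5.3 and 5.5 extend to $\rho=c=0$. Indeed, when $c=0$ and $\rho\downarrow0$, the variable $\varepsilon^2$ increases to its limit, and the integrand of $Q$ is dominated by $Z^2/Y+1$. We now return to the full system.

**Theorem 5.1:** There is an absolute constant $C$ such that the following hold in model (1) for every grid, every subspace $\mathcal V$ and every $\mathbf f\in\mathcal V$.

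(a) If $\max_k|F(k)|\le1$ and $M>C$, the ML estimator satisfies

$$\mathrm{MSE}\le\frac1{N(M-C)}.$$

(b) If $NM\ge Cp\log(3NM)$, then, with no stability assumption,

$$\mathrm{MSE}\le\frac1{NM-Cp}.$$

(c) If $\max_k|F(k)|\le1$ and $M\ge40$, then, conditionally on $\mathbf m$,

$$\sum_b\frac{\mu_b}{1+C\sqrt{\ell_b/M}}\sum_{k\in b}\mathbb E|\hat F(k)-F(k)|^2\le s.$$

*Proof:* For each index $j$ of Lemma 4.1, condition on the other modes. This fixes $(\rho_j,c_j,\mathbf e_j)$ and leaves the law of the mode itself unchanged, so the scalar lemmas apply. By (7), the terms $Z_j\varepsilon_j$ and $Y_j\varepsilon_j^2$ are integrable. By (6), the expectations of the resulting quantities $Q_j$ sum to $-s$.

(a) Since $R\ge M$, summing (12) over $j$ gives

$$(M-C_1)\,\mathbb E|\delta|^2\le(1+C_1/M)s.$$

For $M>2C_1$, it follows that $\mathbb E|\delta|^2\le s/(M-2C_1)$. Divide by $Ns$.

(c) Sum (13) over $j$, and note that $|\mathbf P_b\delta|^2=\sum_{k\in b}|\hat F(k)-F(k)|^2$.

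(b) Put $n=NM/p$. By hypothesis, $n$ exceeds a large multiple of $\log(3NM)$. We first control the lower tail of $\mathbf G$. For $0<\eta\le\eta_0:=e^{-4}/4$, let

$$\mathbf H_\eta=\sum_b\sum_{i<M}\mathbf 1\{|X_i^{(b)}|^2<\eta\}\,\mathbf P_b^\top\mathbf P_b,$$

where $X_i^{(b)}$ is the state of mode $b$. Then

$$\mathbf G\succeq\eta(M\mathbf I-\mathbf H_\eta),\qquad\mathbf G_{-b}\succeq\eta\big(M(1-\kappa)\mathbf I-\mathbf H_\eta\big).\tag{14}$$

Given the earlier states and the other modes, each indicator equals one with probability at most $\sqrt\eta$. The indicators can therefore be coupled below i.i.d. Bernoulli$(\sqrt\eta)$ variables.

We use the following matrix Chernoff bound [12]. If independent positive semidefinite $s\times s$ matrices have norm at most $\kappa$ and their sum has mean $a\mathbf I$, then for $t\ge e$ the sum has norm at least $ta$ with probability at most $s(e/t)^{ta/\kappa}$. Taking $a=M\sqrt\eta$ and $ta=M/2$ gives

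$$\mathbb P(\|\mathbf H_\eta\|\ge M/2)\le se^{-n/4}(\eta/\eta_0)^{n/8}\le(\eta/\eta_0)^8.\tag{15}$$

By (14) and (15), $\|1/\lambda_{\min}(\mathbf G)\|_4\lesssim1/M$. The right side of (7) has $L^4$ norm $\lesssim NM$. Hence, for every event $\mathcal E$,

$$\mathbb E[|\delta|^2\mathbf 1_{\mathcal E^c}]\lesssim N\,\mathbb P(\mathcal E^c)^{1/2}.\tag{16}$$

We now construct $\mathcal E$ such that, for an absolute $C_2$,

$$\mathbb P(\mathcal E^c)\le2Ne^{-n/C_2},\qquad M\Big(1-\frac{C_2}n\Big)\mathbb E[|\delta|^2\mathbf 1_{\mathcal E}]\le\Big(1+\frac{C_2}n\Big)s.\tag{17}$$

*Case $p/N\le\eta_0/(8K)$.* Put $\rho_*=\eta_0n/8$. Then $\rho_*\ge\max(KM,C_1)$ and $\kappa\le1/4$. Use (12) when $\rho_j\ge\rho_*$, and use $Q_j\le0$ otherwise. This choice depends only on the other modes, so summing gives

$$M\Big(1-\frac{C_1}{\rho_*}\Big)\mathbb E\sum_j\varepsilon_j^2\mathbf 1\{\rho_j\ge\rho_*\}\le\Big(1+\frac{C_1}{\rho_*}\Big)s.$$

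On $\mathcal E=\{\|\mathbf H_{\eta_0}\|<M/2\}$, (14) and Lemma 4.1 give $\rho_j\ge\eta_0M/(4\kappa)=\rho_*$ for every $j$. With (15), this proves (17).

*Case $p/N>\eta_0/(8K)$.* Now $M\gtrsim n$, and in particular $M>C_1$. Use (12) for modes with $|\phi_b|\le1$. For the other modes, use $\mathbb E[Y\varepsilon^2]/K+Q\le0$ from Lemma 5.3. Let $\mathcal E$ be the event that $Y_b\ge KM$ for every mode with $|\phi_b|>1$. Summing gives

$$(M-C_1)\,\mathbb E[|\delta|^2\mathbf 1_{\mathcal E}]\le(1+C_1/M)s.$$

Lemma 5.2(6) and a union bound complete (17).

If the constant in the hypothesis is large enough, (16) and (17) give $\mathbb E[|\delta|^2\mathbf 1_{\mathcal E^c}]\le1/(NM^2)\le s/(Mn)$. Therefore

$$\mathbb E|\delta|^2\le\frac sM\Big(1+\frac Cn\Big)\le\frac s{M(1-C/n)}.$$

Dividing by $Ns$ proves (b). ∎

For $\mathbf m=0$, Lemma 3.1 and Theorem 5.1 identify the minimax MSE as $(1+o(1))/(NM)$, uniformly in $\mathcal V$. This holds over non-explosive kernels as $M\to\infty$, however fast $N$ and $s$ grow. It holds over all kernels in $\mathcal V$ as $NM\to\infty$ under the condition of (b).

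Part (c) describes each individual system. Without the denominators, its left side is $\mathbb E[\delta^\top\mathbf J\delta]$, which the Cramér-Rao inequality bounds below by $s$ for unbiased estimators. The denominators never exceed $1+C$, and they tend to one when $M(1-|\phi_b|)\to\infty$.

## VI. Examples

*Unconstrained kernels.* For $\mathcal V=\mathbb R^N$, part (a) gives $N^{-1}M^{-1}+O(N^{-1}M^{-2})$ with an absolute implied constant. It covers the diffusion kernel $[\alpha,1-2\alpha,\alpha]$, $0\le\alpha\le1/2$, simulated in [1]. That kernel has $F(0)=1$ and so is not strictly stable. Part (b) extends the bound to explosive kernels when $M\ge C\log(3NM)$.

*Local kernels.* For a three-point stencil, $s=p=3$. Once $NM$ exceeds an absolute constant,

$$\mathbb E|\hat{\mathbf f}-\mathbf f|^2\le\frac3{NM-3C}.$$

This total error is smaller than the unconstrained bound by a factor of about $N/3$. It holds for $M=1$, and for schemes such as $\alpha>1/2$ that can be numerically unstable.

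*The remainder in (b).* Take the grid $\mathbb Z_2^d$, a stencil that is a subgroup of order $p<N/2$, $M=1$ and $\mathbf m=0$. Each character of the subgroup is observed at $N/p$ real modes. Its coefficient is estimated with mean squared error $\mathbb E[1/\chi^2_{N/p}]=1/(N/p-2)$. By Parseval's theorem, $\mathrm{MSE}=1/(N-2p)$ exactly. The correction $Cp$ therefore cannot be replaced by $o(p)$ in general.

## VII. Conclusion

Under the conditions of Theorem 5.1, each unknown coefficient of a Gaussian space-invariant system costs at most $1/(NM)$ in squared error to leading order, whatever linear structure is imposed. In the worst case, no estimator does better to that order. We have not computed a numerical value for $C$, and we do not determine whether the logarithm in part (b) can be removed for stencils.

## References

[1] H. Naumer and F. Kamalabadi, "Estimation of linear space-invariant dynamics," *IEEE Signal Process. Lett.*, 2020, doi: 10.1109/LSP.2020.3040941.

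[2] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht, "Learning without mixing: Towards a sharp analysis of linear system identification," arXiv:1802.08334.

[3] Y. Zheng and G. Cheng, "Finite time analysis of vector autoregressive models under linear restrictions," arXiv:1811.10197.

[4] H. Tyagi and D. Efimov, "Learning linear dynamical systems under convex constraints," arXiv:2303.15121.

[5] Y. Zhou and S. Tu, "CLT-optimal parameter error bounds for linear system identification," arXiv:2604.21270.

[6] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér-Rao bound," *Bernoulli*, vol. 1, pp. 59–79, 1995.

[7] B. Djehiche and O. Mazhar, "Non asymptotic estimation lower bounds for LTI state space models with Cramér-Rao and van Trees," arXiv:2109.08582.

[8] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, pp. 335–343, 1973.

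[9] J. Mourtada, "Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices," arXiv:1912.10754.

[10] J. L. Doob, "Heuristic approach to the Kolmogorov-Smirnov theorems," *Ann. Math. Statist.*, vol. 20, pp. 393–403, 1949.

[11] S. Janson, *Gaussian Hilbert Spaces*. Cambridge, U.K.: Cambridge Univ. Press, 1997, ch. 5.

[12] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, pp. 389–434, 2012.
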